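# Neural Networks with Tensor Inputs: Sharp Error Orders for Gaussian Data and Flat Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much accuracy a network with one hidden layer loses when its weights are kept in a low-rank tensor format. The inputs are standard Gaussian tensors of order $d$ and the width is unlimited. The target is a function of finitely many linear features whose weights are sufficiently flat, meaning that all their flattenings have small norm. Up to a term exponentially small in the rank $r$, the network is then as accurate as polynomials of degree of order $K$, and no more accurate. For CP weights, $K=r^{d/(d-1)}$. For a tensor network on any connected graph whose vertices are the $d$ modes, $K=r^{2\tau}$, where $\tau$ is the fractional spanning-tree packing number. For CP weights of size $n\times\dots\times n$ and $r\leqslant(n/121)^{d-1}$, the same holds on average for a random target neuron, without flatness.

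**Keywords:** neural networks, tensor inputs, tensor rank, tensor networks, approximation.

## 1. Introduction and Motivation

Video, hyperspectral images and many time series are arrays with several indices. A neuron that reads an $n\times\dots\times n$ array of order $d$ has $n^d$ weights, so these weights are often stored in a factored form. For example, if $d=3$ and $n=1000$, a dense neuron has $10^9$ weights, and a sum of ten rank-one tensors has 30,000. This saving raises two questions:

- How large is the error that no number of neurons can remove?
- Which factorization makes this error smallest?

Daniušis and Vaitkus (2008) introduced networks with rank-one matrix weights and showed that they are not universal with one hidden layer. Makantasis *et al.* (2021) considered tensor weights of rank $r$, and obtained universality when $r$ is large enough to represent every weight. Other factorizations, such as tensor trains, are also in use (Novikov *et al.*, 2015). The closure of any such model is determined by the polynomials that vanish on its weights (Lin and Pinkus, 1993). For tensor rank, and for tensor networks with cycles, these polynomials are in general unknown.

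The closest quantitative work is in quantum property testing, which uses the same spaces of tensor powers as we do. There O'Donnell and Wright (2015) found the threshold $r^2$ for matrices. Soleimanifar and Wright (2022) and Lovitz and Lowe (2024) treated paths and trees. These formats are defined by matrix ranks alone. For tensor rank with $d\geqslant3$, an elementary expansion and the matrix case only place the threshold between the orders $r$ and $r^2$.

In this article we answer both questions for Gaussian inputs and sufficiently flat targets, without finding the vanishing polynomials. We attach a number $K$ to every format with a fixed core, and prove that the network is essentially no better than polynomials of degree $6K$. For the CP format and for all graph formats we prove a matching upper bound on the error (Theorem 2). In these formats a flat ReLU neuron is approximated with error of exact order $K^{-3/4}$. For the CP format we also treat a random neuron in the whole range $r\leqslant(n/121)^{d-1}$ (Theorem 3).

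## 2. The Model

Let $d\geqslant2$, $[d]=\{1,\dots,d\}$ and $H=\mathbb R^{n_1}\otimes\dots\otimes\mathbb R^{n_d}$, with the Euclidean inner product. For a nonempty proper subset $S\subset[d]$, the *flattening* $W_S$ of a tensor $W$ is the matrix with rows indexed by the modes in $S$ and columns by the other modes.

Fix a nonzero *core* $T\in\mathbb R^{\rho_1}\otimes\dots\otimes\mathbb R^{\rho_d}$. The admissible weights and the network are

$$\mathcal V=\big\{(A_1\otimes\dots\otimes A_d)T:\ A_i\in\mathbb R^{n_i\times\rho_i}\big\},$$

$$\hat y(X)=\sum_{j=1}^N\alpha_j\,\sigma\big(\langle V_j,X\rangle+b_j\big),\qquad V_j\in\mathcal V,\quad \alpha_j,b_j\in\mathbb R. \tag{1}$$

The activation $\sigma$ is continuous, is not a polynomial, and grows at most polynomially. We consider two families of cores.

- **CP format.** Here $T=\sum_{a=1}^r\mathbf e_a\otimes\dots\otimes\mathbf e_a$, so $\mathcal V$ consists of the tensors of rank at most $r$. The model of Daniušis and Vaitkus is the case $d=2$, $r=1$.
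- **Graph format** (see Landsberg *et al.*, 2012). Let $G$ be a connected graph on $[d]$ with edge set $\mathcal E$. Parallel edges are allowed and loops are not. Put $T=\sum_{\alpha\in[r]^{\mathcal E}}\mathbf e_{\alpha|1}\otimes\dots\otimes\mathbf e_{\alpha|d}$, where $\alpha|i$ lists the labels of the edges at $i$. Thus $\rho_i=r^{\deg i}$. A path gives the tensor train and a cycle gives the tensor ring.

The *critical degree* of a core is

$$K=\min_P\Big(\prod_{S\in P}\operatorname{rank}T_S\Big)^{1/(|P|-1)}, \tag{2}$$

where $P$ runs over the partitions of $[d]$ into at least two blocks. In the CP format all these ranks equal $r$, so $K=r^{d/(d-1)}$. In a graph format each edge leaving $S$ contributes a factor $r$ to $\operatorname{rank}T_S$. Hence

$$K=r^{2\tau},\qquad \tau=\min_P\frac{\#\{\text{edges joining different blocks of }P\}}{|P|-1}\geqslant1. \tag{3}$$

By the theorem of Tutte (1961) and Nash-Williams (1961), $\tau$ is the fractional spanning-tree packing number of $G$. We will use only formula (3).

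The input $X$ has independent $N(0,1)$ entries, and $\|f\|^2=\mathbb Ef(X)^2$. We denote by $\operatorname{err}(f)$ the infimum of $\|f-\hat y\|$ over networks (1) of all widths. We denote by $E_t(f)$ the distance from $f$ to the polynomials of degree at most $t$.

A unit tensor is *$\eta$-flat* if all its flattenings have operator norm at most $\eta$. When all $n_i=n$, the tensor $n^{-1/2}\sum_a\mathbf e_a^{\otimes d}$ is $n^{-1/2}$-flat. By the standard norm bound for Gaussian matrices, a uniformly random unit tensor is $4n^{-1/2}$-flat with probability tending to one as $n\to\infty$.

## 3. Dimension Estimation

In this section we reduce the problem to the spaces

$$\mathcal S_k=\operatorname{span}\{V^{\otimes k}:V\in\mathcal V\}\subset\operatorname{Sym}^kH,$$

and estimate which fraction of $\operatorname{Sym}^kH$ they occupy. We have $\mathcal S_0=\mathbb R$, and the definition gives

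$$\mathcal S_k\subset\mathcal S_l\otimes H^{\otimes(k-l)}\qquad(l\leqslant k). \tag{4}$$

### 3.1. *Tensor Powers and Permutations*

The Hermite expansion (Janson, 1997) is an isometry $f\mapsto(f_k)_{k\geqslant0}$ of the Gaussian $L^2$ space onto $\bigoplus_k\operatorname{Sym}^kH$. For a unit tensor $W$ it sends $h_k(\langle W,X\rangle)$ to $W^{\otimes k}$, where $h_k$ is the normalized Hermite polynomial. It satisfies $E_t(f)^2=\sum_{k>t}\|f_k\|^2$. If $f$ depends only on the projection of $X$ onto a subspace $L$, then $f_k\in\operatorname{Sym}^k L$.

PROPOSITION 1. For every $f\in L^2$,

$$\operatorname{err}(f)^2=\sum_{k\geqslant0}\operatorname{dist}(f_k,\mathcal S_k)^2. \tag{5}$$

*Proof.* First we check, by the usual argument (Pinkus, 1999), that the functions $\sigma(\lambda t+b)$ span a dense subspace of the one-dimensional Gaussian $L^2$ space. Suppose that $g$ is orthogonal to all of them. Then it is orthogonal to $(\sigma*\psi)(\lambda t+b)$ for all $\psi\in C_c^\infty(\mathbb R)$. Polynomial growth allows us to differentiate $k$ times at $\lambda=0$, which gives $(\sigma*\psi)^{(k)}(b)\,\mathbb E[t^kg(t)]=0$. Since $\sigma$ is not a polynomial, the first factor is nonzero for some $\psi$ and $b$. So $g$ is orthogonal to all polynomials, and $g=0$.

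The set $\mathcal V$ is closed under scaling. Therefore the closure of the networks is the closed span of the functions $h_k(\langle V,X\rangle)$ with unit $V\in\mathcal V$. This span corresponds to $\bigoplus_k\mathcal S_k$. ∎

Fix $k\geqslant1$. The group $\Gamma=\mathfrak S_k^d$ acts orthogonally on the $k$-th tensor power of any space with $d$ modes. The component $\pi_i$ of $\pi\in\Gamma$ permutes the $k$ copies of mode $i$. Let $\Delta$ be the diagonal subgroup, and let $\Gamma_0=\{\pi:\pi_1=\mathrm{id}\}$. The subgroup $\Gamma_0$ has $k!^{d-1}$ elements, one in each coset $\pi\Delta$. Since $\Delta$ fixes $T^{\otimes k}$, the number

$$\theta_k=\frac{\dim\operatorname{span}\{\pi T^{\otimes k}:\pi\in\Gamma\}}{k!^{d-1}} \tag{6}$$

lies in $(0,1]$. In the group algebra $\mathbb R[\Gamma]$ we put $\pi^*=\pi^{-1}$ and $\Sigma=\frac1{k!}\sum_{\pi\in\Delta}\pi$.

PROPOSITION 2. There is an element $\Pi=\sum_\pi\Pi_\pi\pi$ of $\mathbb R[\Gamma]$, depending only on $T$ and $k$, which acts on $H^{\otimes k}$ as the orthogonal projection onto $\mathcal S_k$. It satisfies

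$$\Pi=\Pi^*=\Pi^2=\Pi\Sigma,\qquad k!\,\Pi_{\mathrm{id}}=\theta_k.$$

Moreover, if all $n_i=n$ and $n\to\infty$, then $\dim\mathcal S_k/\dim\operatorname{Sym}^kH\to\theta_k$.

*Proof.* Let the matrices $A_i$ have independent standard complex Gaussian entries, and put $V=(A_1\otimes\dots\otimes A_d)T$. Wick's formula gives the following identity of operators:

$$\mathbb E\big[V^{\otimes k}(V^{\otimes k})^*\big]=\sum_{\pi\in\Gamma}\langle T^{\otimes k},\pi T^{\otimes k}\rangle\,\pi.$$

Denote the element of $\mathbb R[\Gamma]$ on the right by $\Phi$. Its complex range is the span of all the tensors $V^{\otimes k}$. This span is the complexification of $\mathcal S_k$, because a polynomial that vanishes for real $A_i$ also vanishes for complex $A_i$. So the real range of $\Phi$ is $\mathcal S_k$.

We have $\Phi=\Phi^*=\Phi\Sigma$. Choose a real polynomial $\varphi$ that vanishes at $0$ and equals $1$ at the nonzero eigenvalues of $\Phi$ in the regular representation. Put $\Pi=\varphi(\Phi)$. In every orthogonal representation, $\Pi$ is the orthogonal projection onto the range of $\Phi$.

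In the regular representation, $\Phi$ is the Gram matrix of the vectors $\pi^{-1}T^{\otimes k}$, so its rank is $k!^{d-1}\theta_k$. This rank equals the trace of $\Pi$, which is $k!^d\,\Pi_{\mathrm{id}}$.

Finally, every $\pi\ne\mathrm{id}$ has trace $O(n^{dk-1})$ on $H^{\otimes k}$. Hence $\dim\mathcal S_k\sim\Pi_{\mathrm{id}}n^{dk}$, whereas $\dim\operatorname{Sym}^kH\sim n^{dk}/k!$. ∎

### 3.2. *An Arbitrary Core*

PROPOSITION 3. If $k\geqslant eK$, then $\theta_k\leqslant(eK/k)^k$.

*Proof.* Take a partition $P$ that attains the minimum in (2). If $U_S$ is the column space of $T_S$, then $T\in\bigotimes_{S\in P}U_S$. The elements $\pi$ for which $\pi_i$ is constant on each block form a subgroup of index $k!^{d-|P|}$. This subgroup preserves the space $\bigotimes_SU_S^{\otimes k}$, which contains $T^{\otimes k}$ and has dimension $K^{k(|P|-1)}$.

So the numerator of (6) is at most $k!^{d-|P|}K^{k(|P|-1)}$. Thus $\theta_k\leqslant(K^k/k!)^{|P|-1}$, and it remains to use $k!\geqslant(k/e)^k$. ∎

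### 3.3. *Graph Formats*

To bound $\theta_k$ from below, we construct vectors that are almost biorthogonal to the vectors $\pi T^{\otimes k}$. The construction uses the zeros of the truncated exponential series, a classical object (Szegő, 1924).

PROPOSITION 4. In a graph format, if $1\leqslant k\leqslant\frac12(r/8)^{2\tau}$, then

$$1-\theta_k\leqslant d^{d-2}\,2^{d-1}\,2^{-r}.$$

*Proof.* The assumption implies $r>8$. Define $w_1,\dots,w_r\in\mathbb C$ by

$$\prod_{a=1}^r(1+w_az)=\sum_{j=0}^r\frac{z^j}{j!}, \tag{7}$$

and put $s_j=\sum_aw_a^j$. The logarithm of (7) is $z+O(z^{r+1})$. Hence

$$s_1=1,\qquad s_2=\dots=s_r=0. \tag{8}$$

For $|z|\leqslant r/4$, the polynomial (7) differs from $e^z$ by at most $4^{-r-1}e^r$. This is less than $e^{-r/4}\leqslant|e^z|$, so the polynomial has no zeros there. Consequently $|w_a|\leqslant4/r$, and

$$|s_j|\leqslant r(4/r)^j\leqslant(8/r)^j\qquad(j>r). \tag{9}$$

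For $\nu\in\mathfrak S_k$, let $\ell(\nu)$ be the number of points moved by $\nu$. Let $\chi(\nu)$ be the product of $s_{|C|}$ over the cycles $C$ of $\nu$. By (8) and (9),

$$\chi(\mathrm{id})=1,\qquad \chi(\nu)=0\ \text{ if }0<\ell(\nu)\leqslant r,\qquad|\chi(\nu)|\leqslant(8/r)^{\ell(\nu)}. \tag{10}$$

Obtain $T'$ from $T$ by multiplying the term with labels $\alpha$ by the product of $w_{\alpha(ij)}$ over all edges $ij$. We extend the inner product bilinearly. The pairing of $T^{\otimes k}$ with $\pi T'^{\otimes k}$ factors over the edges. The factor of an edge $ij$ is the sum of $w_{a_1}\cdots w_{a_k}$ over the sequences $a\in[r]^k$ that are constant on the cycles of $\pi_i^{-1}\pi_j$. Therefore

$$\kappa(\pi):=\langle T^{\otimes k},\pi T'^{\otimes k}\rangle=\prod_{ij\in\mathcal E}\chi(\pi_i^{-1}\pi_j).$$

Consider the matrix

$$M_{\pi,\pi'}=\langle\pi T^{\otimes k},\pi'T'^{\otimes k}\rangle=\kappa(\pi^{-1}\pi'),\qquad\pi,\pi'\in\Gamma_0.$$

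Its diagonal entries equal one, and its rank is at most $k!^{d-1}\theta_k$. The inequality $|\operatorname{tr}M|^2\leqslant\operatorname{rank}M\cdot\|M\|_F^2$ gives $\theta_k\geqslant1/\sum_{\pi\in\Gamma_0}|\kappa(\pi)|^2$. Hence

$$1-\theta_k\leqslant\sum_{\pi\in\Gamma_0\setminus\{\mathrm{id}\}}|\kappa(\pi)|^2. \tag{11}$$

Fix $\pi$, give each edge $ij$ the length $\ell_{ij}=\ell(\pi_i^{-1}\pi_j)$, and choose a minimum spanning tree $F$. For an integer $t\geqslant0$, let $P_t$ be the partition of $[d]$ into the components formed by the edges of length at most $t$. The tree $F$ has exactly $|P_t|-1$ edges longer than $t$. By (3), the graph $G$ has at least $\tau(|P_t|-1)$ such edges. Summation over $t$ gives

$$\sum_{ij\in\mathcal E}\ell_{ij}\geqslant\tau\sum_{ij\in F}\ell_{ij}.$$

Put $x=(8/r)^{2\tau}$, so that $kx\leqslant1/2$. By (10), we have $|\kappa(\pi)|^2\leqslant\prod_{ij\in F}x^{\ell_{ij}}$. Also $\kappa(\pi)=0$ unless every length is zero or greater than $r$.

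For a fixed tree, the map $\pi\mapsto(\pi_i^{-1}\pi_j)_{ij\in F}$ is a bijection from $\Gamma_0$ onto $\mathfrak S_k^{d-1}$. At most $k^l$ permutations move exactly $l$ points. There are $d^{d-2}$ trees on $[d]$; parallel edges have equal lengths and need not be distinguished. So the sum in (11) is at most

$$d^{d-2}\Big[\Big(1+\sum_{l>r}(kx)^l\Big)^{d-1}-1\Big]\leqslant d^{d-2}\big[(1+2^{-r})^{d-1}-1\big]\leqslant d^{d-2}2^{d-1}2^{-r}.\qquad∎$$

### 3.4. *The CP Format*

Here we use a different argument, which works for every size $n$. Its first half is the leading-monomial method for secant varieties of Simis and Ulrich (2000) and Sturmfels and Sullivant (2006). The latter authors combined this method with the following theorem.

**Theorem 1** (Dilworth, 1950). *A finite partially ordered set with no antichain of size $r+1$ is a union of $r$ chains.*

The second half is a version, for random monomials, of the known estimate of the width of a random $d$-dimensional order (see Brightwell, 1992).

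PROPOSITION 5. Let $c_d=1/(44\,d\,2^d)$. In the CP format with all $n_i=n$, and for $1\leqslant k\leqslant c_dK$,

$$\frac{\dim\mathcal S_k}{\dim\operatorname{Sym}^kH}\geqslant1-2^{-r-1}.$$

Consequently $1-\theta_k\leqslant2^{-r-1}$.

*Proof.* Identify $V^{\otimes k}$ with the form $\langle V,x\rangle^k$ in the $D=n^d$ variables $x_a$, $a\in[n]^d$. Order $[n]^d$ coordinatewise. Give $x_a$ the weight $(a_1+\dots+a_d)^2$, and extend the weight additively to monomials. The *marginals* of a monomial are the $d$ multisets of coordinates of its factors.

Replacing two incomparable indices by their coordinatewise maximum and minimum keeps the marginals and strictly increases the weight. Also, there is exactly one monomial with given marginals whose indices form a chain. This chain monomial is therefore the unique heaviest monomial with these marginals.

Expand $\langle u_1\otimes\dots\otimes u_d,x\rangle^j$ in the entries of $u_1,\dots,u_d$. Each coefficient is a positive combination of all monomials in $x$ with certain marginals. So every chain monomial is the unique heaviest monomial of a form in the span of such powers.

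A product of $r$ forms from these spans, of total degree $k$, belongs to $\mathcal S_k$. To see this, take coefficients in $t_1,\dots,t_r$ of $\langle t_1V_1+\dots+t_rV_r,x\rangle^k$, where the $V_i$ have rank one. By Theorem 1, every monomial of degree $k$ whose indices contain no antichain of size $m=r+1$ is thus the unique heaviest monomial of an element of $\mathcal S_k$. Elements with different unique heaviest monomials are linearly independent.

It remains to show that the other monomials form a fraction at most $2^{-m}$. We may assume that $m\leqslant k$ and $m\leqslant n^{d-1}$, since otherwise there are none. Put $h=\lfloor m^{1/(d-1)}\rfloor$, and divide $[n]$ into $h$ intervals of length at most $2n/h$. This divides $[n]^d$ into cells indexed by $[h]^d$.

Given an antichain, let $U\subset[h]^d$ be the down-set generated by its cells. Each of these cells $z$ satisfies $z\in U$ and $z+(1,\dots,1)\notin U$. At most one cell on each line with direction $(1,\dots,1)$ has this property. So there are at most $dh^{d-1}$ such cells, and they contain at most $d2^dD/h$ points.

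The set $U$ is determined by $h^{d-2}$ two-dimensional sections, each of which has at most $4^h$ possibilities. Hence there are at most $4^m$ choices of $U$. The number of antichains of size $m$ is therefore at most $\big(4e\,d2^dD/(hm)\big)^m$.

The fraction of monomials of degree $k$ that are divisible by $m$ given distinct variables is

$$\prod_{i=0}^{m-1}\frac{k-i}{D+k-1-i}\leqslant(k/D)^m.$$

Since $hm\geqslant K/2$, the required fraction is at most $(8e\,d2^dk/K)^m\leqslant2^{-m}$. The last assertion follows from Proposition 2 by letting $n\to\infty$. ∎

## 4. Questions about Accuracy

In this section we prove two theorems about the error of model (1). A dimension estimate controls only an average tensor. The next proposition transfers it to every tensor built from flat weights.

PROPOSITION 6. Let $L$ be spanned by orthonormal $\eta$-flat tensors $W_1,\dots,W_q$, and suppose that $k\geqslant 1$ and $2qk^{d-1}\eta^{2/3}\leqslant1$. Then every $Z\in\operatorname{Sym}^kL$ satisfies

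$$\|\Pi Z\|^2\leqslant\tfrac32\theta_k\|Z\|^2,\qquad\|Z-\Pi Z\|^2\leqslant\tfrac32(1-\theta_k)\|Z\|^2.$$

*Proof.* Assume that $\|Z\|=1$. Let $\pi\in\Gamma_0\setminus\{\mathrm{id}\}$, and let $j\geqslant2$ be the number of points moved by at least one $\pi_i$. Then $\pi$ acts on only $j$ factors of $H^{\otimes k}$. Consider the compression of this action to $L^{\otimes j}$, as a $q^j\times q^j$ matrix in the product basis.

Each entry is a full contraction of $2j$ of the tensors $W_a$ along a bipartite graph. In this graph, mode $i$ of vertex $t$ on one side is joined to mode $i$ of vertex $\pi_i(t)$ on the other side. Every vertex has at least two distinct neighbours, because its index is fixed by $\pi_1$ and moved by some $\pi_i$.

In a random ordering of the vertices, a vertex lies between two given distinct neighbours with probability $1/3$. So in some ordering at least $2j/3$ vertices have both an earlier and a later neighbour. Perform the contraction in this order. Each tensor acts as a linear map from its edges to earlier vertices to its edges to later vertices, and as the identity on the other open edges. The norm of this map is at most $\eta$ when both sets of edges are nonempty, and is $1$ otherwise.

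Every entry is thus at most $\eta^{2j/3}$ in absolute value, and $|\langle Z,\pi Z\rangle|\leqslant(q\eta^{2/3})^j$. At most $\binom kjj!^{d-1}\leqslant k^{(d-1)j}$ elements $\pi$ have a given $j$. It follows that

$$\sum_{\pi\in\Gamma_0}|\langle Z,\pi Z\rangle|\leqslant1+\sum_{j\geqslant2}2^{-j}=\tfrac32.$$

Now let $B=\sum B_\pi\pi$ be either $\Pi$ or $\Sigma-\Pi$. Since $B\Sigma=B$, the coefficients $B_\pi$ are constant on the cosets $\pi\Delta$. Since $B$ is an orthogonal projection in the regular representation, $|B_\pi|\leqslant B_{\mathrm{id}}$. As $Z$ is symmetric,

$$\|BZ\|^2=\langle Z,BZ\rangle=k!\sum_{\pi\in\Gamma_0}B_\pi\langle Z,\pi Z\rangle\leqslant\tfrac32\,k!\,B_{\mathrm{id}}.$$

By Proposition 2, $k!\,B_{\mathrm{id}}$ equals $\theta_k$ or $1-\theta_k$, respectively. ∎

**Theorem 2.** *Let $W_1,\dots,W_q\in H$ be orthonormal and $\eta$-flat, where*

$$2q(7K)^{d-1}\eta^{2/3}\leqslant1. \tag{12}$$

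*Let $f\in L^2$ be any function of $\langle W_1,X\rangle,\dots,\langle W_q,X\rangle$. Then, for every core,*

$$\operatorname{err}(f)\geqslant0.99\,E_{6K}(f). \tag{13}$$

*For the CP format and for every graph format,*

$$\operatorname{err}(f)^2\leqslant E_{cK}(f)^2+(2d)^{d-1}2^{-r}\|f\|^2, \tag{14}$$

*with $c=1/(44\,d\,2^d)$ in the first case and $c=\frac12\cdot64^{-\tau}$ in the second.*

*Proof.* By (12), Proposition 6 applies in all degrees from $1$ to $7K$. Put $l=\lceil6K\rceil\leqslant7K$. Proposition 3 gives $\frac32\theta_l\leqslant\frac32(e/6)^6<0.014$.

Let $k\geqslant l$. By (4), the projection of $f_k$ onto $\mathcal S_k$ is no longer than its projection onto $\mathcal S_l\otimes H^{\otimes(k-l)}$. We have $f_k\in\operatorname{Sym}^lL\otimes L^{\otimes(k-l)}$. Expand $f_k$ in an orthonormal basis of the second factor, and apply Proposition 6 to each coefficient. The squared length of the projection is then at most $0.014\|f_k\|^2$. Now (5) gives $\operatorname{err}(f)^2\geqslant0.986\,E_{6K}(f)^2$, which implies (13).

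For $1\leqslant k\leqslant cK$, Propositions 4, 5 and 6 give

$$\operatorname{dist}(f_k,\mathcal S_k)^2\leqslant\tfrac32(1-\theta_k)\|f_k\|^2\leqslant(2d)^{d-1}2^{-r}\|f_k\|^2.$$

The term $k=0$ of (5) vanishes, and the terms with $k>cK$ sum to at most $E_{cK}(f)^2$. This proves (14). ∎

The target in Theorem 2 may be a square-integrable network of any depth whose first layer has $q$ dense neurons with independent standard Gaussian weights. Indeed, the span of these weights has an orthonormal basis in which each tensor is uniformly distributed on the sphere. For fixed $q$ and a fixed core, condition (12) holds with probability tending to one as $n_1=\dots=n_d\to\infty$.

Condition (12) forces the modes to be much longer than the rank. In the CP format, averaging over the target neuron removes this restriction. Since every tensor of size $n\times\dots\times n$ has rank at most $n^{d-1}$, the next theorem covers the nontrivial range of ranks up to a factor depending on $d$.

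**Theorem 3.** *Consider the CP format with all $n_i=n$. Let $W$ be uniform on the unit sphere of $H$, and let $f_W(X)=g(\langle W,X\rangle)$, where $g$ belongs to the one-dimensional Gaussian $L^2$ space. There are $c,C>0$, depending only on $d$, such that for all $n$ and $r$*

$$\mathbb E_W\operatorname{err}(f_W)^2\leqslant E_{cK}(g)^2+Ce^{-cr}\|g\|^2. \tag{15}$$

*If $r\leqslant(n/121)^{d-1}$, then also*

$$\mathbb E_W\operatorname{err}(f_W)^2\geqslant\tfrac12E_{120K}(g)^2. \tag{16}$$

*Proof.* Write $g=\sum a_kh_k$ and $\delta_{k,r}(W)=\operatorname{dist}(W^{\otimes k},\mathcal S_k)^2$. By (5),

$$\operatorname{err}(f_W)^2=\sum_ka_k^2\,\delta_{k,r}(W).$$

By (4), $\delta_{k,r}(W)$ is nondecreasing in $k$.

We begin with (16). Put $k=\lceil120K\rceil$. The assumption on $r$ gives $k\leqslant nr$. The tensor $V^{\otimes k}$ is a form of degree $k$ in the $nr$ entries of each $A_i$, and its coefficients span $\mathcal S_k$. Hence

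$$\dim\mathcal S_k\leqslant\binom{nr+k-1}k^d\leqslant(2enr/k)^{dk}.$$

If $W'$ is an independent copy of $W$, then $\mathbb E\langle W,W'\rangle^{2k}\leqslant(2k-1)!!\,n^{-dk}\leqslant(k/n^d)^k$. Apply the Cauchy–Schwarz inequality to the matrices $\Pi$ and $\mathbb E[W^{\otimes k}(W^{\otimes k})^*]$. It gives

$$\big(\mathbb E\|\Pi W^{\otimes k}\|^2\big)^2\leqslant\dim\mathcal S_k\cdot\mathbb E\langle W,W'\rangle^{2k}\leqslant\Big(\frac{(2e)^dr^d}{k^{d-1}}\Big)^k\leqslant4^{-k}.$$

In the last step we used $r^d=K^{d-1}$ and $120>4(2e)^2$. So $\mathbb E\delta_{k,r}(W)\geqslant1/2$, and monotonicity in $k$ proves (16).

To prove (15), we pass through complex weights. Put $r'=\lfloor r/2\rfloor$ and $\lambda=\frac12c_d\,r'^{\,d/(d-1)}$. We may assume that $\lambda\geqslant8$, since the remaining values of $r$ are covered by enlarging $C$. Define $\delta_{k,r}$ for complex unit tensors by complexifying $\mathcal S_k$.

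Let $Z$ be uniform on the complex unit sphere. By Schur's lemma, $\mathbb E[Z^{\otimes k}(Z^{\otimes k})^*]$ is a multiple of the identity on the complex symmetric tensors. So Proposition 5 gives

$$\mathbb E\,\delta_{k,r'}(Z)\leqslant2^{-r'-1}\qquad(k\leqslant2\lambda). \tag{17}$$

In the Fock space $\mathcal F=\bigoplus_k\operatorname{Sym}^kH_{\mathbb C}$, consider the unit vectors

$$\phi(\zeta)=e^{-\|\zeta\|^2/2}\big(\zeta^{\otimes k}/\sqrt{k!}\big)_{k\geqslant0}.$$

Let $\mathcal F_r$ be the closed span of $\phi(V)$ over complex tensors $V$ of rank at most $r$. By scaling $V$ we see that $\mathcal F_r$ is the direct sum of the complexified spaces $\mathcal S_k$. Therefore

$$u_r(\zeta):=\operatorname{dist}(\phi(\zeta),\mathcal F_r)^2=\mathbb E\,\delta_{J,r}(\zeta/\|\zeta\|), \tag{18}$$

where $J$ is a Poisson variable with mean $\|\zeta\|^2$.

We have $\langle\phi(\zeta),\phi(\xi)\rangle=\exp(\langle\zeta,\xi\rangle-\|\zeta\|^2/2-\|\xi\|^2/2)$, with Hermitian inner products. Hence the map

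$$\phi(\zeta)\otimes\phi(\xi)\mapsto\phi\Big(\frac{\zeta+\xi}{\sqrt2}\Big)\otimes\phi\Big(\frac{\zeta-\xi}{\sqrt2}\Big)$$

extends to an isometry of $\mathcal F\otimes\mathcal F$. It sends $\mathcal F_{r'}\otimes\mathcal F_{r'}$ into $\mathcal F_r\otimes\mathcal F$. Comparing the squared distances to these two subspaces, we get

$$u_r\Big(\frac{\zeta+\xi}{\sqrt2}\Big)\leqslant u_{r'}(\zeta)+u_{r'}(\xi). \tag{19}$$

Take $\zeta=\sqrt\lambda\,Z$ and $\xi=\sqrt\lambda\,\bar Z$. A Poisson variable with mean $\lambda$ exceeds $2\lambda$ with probability at most $(e/4)^\lambda$. By (17) and (18), the right side of (19) has expectation at most $2^{-r'}+2(e/4)^\lambda$.

The argument on the left side is $\sqrt{2\lambda}\operatorname{Re}Z$. Its direction is distributed as $W$ and is independent of its length. Its squared length is at least $\lambda$ with probability $1/2$. In that event, Chebyshev's inequality shows that $J\geqslant\lambda/2$ with probability at least $1/2$. By monotonicity, for every $k\leqslant\lambda/2$,

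$$\tfrac14\,\mathbb E\,\delta_{k,r}(W)\leqslant2^{-r'}+2(e/4)^\lambda.$$

Since $\lambda$ is of order $K$ and $K\geqslant r$, this proves (15). ∎

## 5. Comparison of the Formats

In this section we apply the theorems to a ReLU target and compare the formats. The constants in $\asymp$ depend only on $d$ or on the graph.

COROLLARY 1. Let $f(X)=\max(\langle W,X\rangle,0)$, where $W$ is an $\eta$-flat unit tensor and (12) holds with $q=1$. In the CP format and in every graph format,

$$\operatorname{err}(f)\asymp K^{-3/4}.$$

In the CP format with all $n_i=n$ and $r\leqslant(n/121)^{d-1}$, the root mean square of $\operatorname{err}(f)$ over a uniformly random unit tensor $W$ has the same order.

*Proof.* Integration by parts shows that the Hermite coefficients of $\max(t,0)$ vanish for odd $k\geqslant3$. For even $k\geqslant2$ they satisfy

$$a_k^2=\frac{((k-3)!!)^2}{2\pi\,k!}\asymp k^{-5/2}.$$

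Thus $E_t(f)\asymp(1+t)^{-3/4}$. The exponential terms in (14) and (15) are $O(K^{-3/2})$, because $K$ is a fixed power of $r$. ∎

Table A lists the results for $n_1=\dots=n_d=n$. A path has $\tau=1$. The last three graphs are $s$-regular and $s$-edge-connected for some $s$. In such a graph at least $s|P|/2$ edges join different blocks of any partition $P$, with equality for singletons. So $2\tau=sd/(d-1)$.

**Table A.** Orders of the error for a flat ReLU target, $d\geqslant3$

| Format | Parameters per neuron | $K$ | Error |
|---|---|---|---|
| CP | $nr$ | $r^{d/(d-1)}$ | $r^{-3d/(4d-4)}$ |
| Tensor train | $nr^2$ | $r^2$ | $r^{-3/2}$ |
| Tensor ring | $nr^2$ | $r^{2d/(d-1)}$ | $r^{-3d/(2d-2)}$ |
| Square grid on a torus | $nr^4$ | $r^{4d/(d-1)}$ | $r^{-3d/(d-1)}$ |
| Complete graph | $nr^{d-1}$ | $r^d$ | $r^{-3d/4}$ |

Suppose that the matrices $A_i$ have $dn\rho$ entries in total. Formula (2) with singleton blocks and the inequality of arithmetic and geometric means give $K\leqslant\rho^{d/(d-1)}$. By (13), no fixed core approximates a sufficiently flat ReLU neuron with error of smaller order than $\rho^{-3d/(4d-4)}$. The CP format, the ring, the torus and the complete graph all attain this order. The tensor train attains only $\rho^{-3/4}$. So closing a train into a ring improves the exponent while the order of the number of parameters stays the same.

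These errors are limits for unbounded width, and the necessary width is large. The degree $k$ component of a network with $N$ neurons has a flattening of rank at most $N\rho_1^k$. The same flattening of $W^{\otimes k}$ has singular values at most $\eta^k$. Hence the squared relative error in degree $k$ is at least $1-N(\rho_1\eta^2)^k$.

Some assumption on the target is needed in (13), since a neuron with $W\in\mathcal V$ has error zero. We have not proved that the upper bound (14) holds for every target without flatness. Our results also do not cover non-Gaussian inputs, or formats with a trainable internal core such as the Tucker format.
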